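\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sK}{\mathscr{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\er}{\mathsf{e}}
\newcommand{\hb}{h_{\mathrm b}}

\title{Choosing What to Erase on the Broadcast Channel with Degraded Message Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A receiver that cannot decode all of a superposition codeword falls back on the cloud center, a part of the message that is fixed in advance. We ask whether more bits get through if each receiver may choose, after seeing its output, which message bits to erase. The message may have any finite rate, and the expected number of wrongly announced bits per channel use must vanish. For two-receiver discrete memoryless channels, we show that this freedom does not enlarge the K\"orner--Marton region if the channel to the receiver that gets fewer bits has rows with equal or disjoint supports. This covers every channel without zeros. Any channel that violates the condition gains from the freedom when paired with a suitable main channel. The proof rests on a zero--one law that holds for all codes. It also gives an outer bound for channels with arbitrary zeros, a source-channel separation theorem for erasure distortion under the same support condition, and the exact region for the scalar Gaussian channel with finitely many receivers.
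\end{abstract}

\section{Introduction}\label{sec:intro}
In 1972, Cover \cite{cover} introduced superposition coding. Each codeword is a satellite of a cloud center, and a receiver whose channel is too poor for the satellite can still recover the center. K\"orner and Marton \cite{km} proved that this construction is optimal for the broadcast channel with degraded message sets, or asymmetric broadcast channel (ABC). Here terminal $\cY$ wants two messages $M_1,M_2$ and terminal $\cZ$ wants only $M_2$. The capacity region is
\begin{equation}
\sC=\bigcup_{P_{UX}}\big\{(R_1,R_2)\in\R_+^2:\ R_1\le I(X\wedge Y|U),\ R_2\le I(U\wedge Z),\ R_1+R_2\le I(X\wedge Y)\big\}. \label{eq:C}
\end{equation}

Tan \cite{tan} brought Forney's erasure option \cite{forney} to the ABC. He derived error and erasure exponents for a two-step decoder, which erases $M_1$ and settles for $M_2$ when it is unsure of the pair. Cao and Tan \cite{caotan} later found the exact exponents of the superposition ensemble under optimal erasure decoding. In both works the message is divided into parts before transmission, and a part is kept or erased as a whole. Likewise, the broadcast approach to fading \cite{shamai} and the variable-to-fixed capacity of Verd\'u and Shamai \cite{vs} credit a receiver with an initial segment of the message. Receivers that are content with any part of the data appear in pliable index coding \cite{bf,ov}, where the channel is noiseless, and in source broadcasting over erasure channels \cite{tlks}. For source broadcasting over other noisy channels, converses were developed by Reznic, Feder and Zamir \cite{rfz}, Khezeli and Chen \cite{kc}, and Kochman, Ordentlich and Polyanskiy \cite{kop}.

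However, a basic question about the two-step decoder does not seem to have been asked: would a receiver do better by choosing what to erase after it has seen its output? On erasure channels it would, because uncoded transmission serves both terminals at their individual capacities. In this paper we show that such gains require zeros in the channel matrix, and we determine which patterns of zeros permit them. In particular, suppose that the channel to the terminal that gets fewer bits has no zeros. Then no code of finite rate with vanishing undetected bit error probability improves on \eqref{eq:C}, however the erased bits are chosen. The answer is discontinuous in the channel, which distinguishes it from the converses cited above.

\section{Preliminaries and System Model}\label{sec:model}
Our notation follows \cite{ck}. In particular, $I(X\wedge Y)$ is mutual information. We write $\log$ for the binary logarithm, $\ln$ for the natural logarithm, $\hb$ for the binary entropy function, and $[n]:=\{1,\dots,n\}$. Alphabets are finite except in Theorem~\ref{thm:gauss}. We consider a discrete memoryless broadcast channel $W:\cX\to\cY\times\cZ$ with marginals $W_\cY$ and $W_\cZ$. Output symbols that never occur are discarded.

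An \emph{$(n,k)$-code with free erasures} consists of an encoder $f:\{0,1\}^k\to\cX^n$ and two decoders
\[
\varphi_\cY:\cY^n\to\{0,1,\er\}^k,\qquad \varphi_\cZ:\cZ^n\to\{0,1,\er\}^k,
\]
where $\er$ is the erasure symbol. The message $B^k$ is uniform on $\{0,1\}^k$. With $\hat B^k=\varphi_\cY(Y^n)$, the \emph{yield} and the \emph{undetected error rate} at terminal $\cY$ are
\begin{equation}
r_\cY:=\frac1n\sum_{j=1}^k\Pr(\hat B_j=B_j),\qquad
u_\cY:=\frac1n\sum_{j=1}^k\Pr\big(\hat B_j\notin\{B_j,\er\}\big).
\end{equation}
We define $r_\cZ$ and $u_\cZ$ in the same way. A pair $(\rho_\cY,\rho_\cZ)\in\R_+^2$ is \emph{achievable} if there is a sequence of $(n,k_n)$-codes with
\[
\sup_n k_n/n<\infty,\qquad u_\cY,u_\cZ\to0,\qquad \liminf r_\cY\ge\rho_\cY,\qquad \liminf r_\cZ\ge\rho_\cZ .
\]
The closure of the set of achievable pairs is denoted by $\sF$. Neither terminal has to recover the whole message, and the sets of bits that they recover need not be nested. Our objective is to determine $\sF$.

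\section{Decoding Strategies}\label{sec:strategy}
We compare two ways of deciding what to erase.

\emph{Strategy 1: The code designer decides.} Use a reliable ABC code of rates $(R_1,R_2)\in\sC$, and let terminal $\cZ$ erase the bits of $M_1$. The yields tend to $(R_1+R_2,R_2)$. In terms of yields, the K\"orner--Marton region is the set $\sK$ of pairs with $\rho_\cY\ge\rho_\cZ\ge0$ such that
\begin{equation}
\rho_\cZ\le I(U\wedge Z),\qquad \rho_\cY\le I(U\wedge Z)+I(X\wedge Y|U),\qquad \rho_\cY\le I(X\wedge Y) \label{eq:K}
\end{equation}
for some Markov chain $U-X-(Y,Z)$. Indeed, $(R_1,R_2)\in\sC$ implies $(R_1+R_2,R_2)\in\sK$. Conversely, given a pair in $\sK$, the rates $R_2=\min\{\rho_\cY,I(U\wedge Z)\}\ge\rho_\cZ$ and $R_1=\rho_\cY-R_2$ lie in $\sC$. Hence
\begin{equation}
\sK\subseteq\sF. \label{eq:inner}
\end{equation}
The support lemma \cite{ck} bounds the alphabet of $U$, so $\sK$ is compact.

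\emph{Strategy 2: The noise decides.} Let $W_\cY$ and $W_\cZ$ be binary erasure channels with erasure probabilities $0<\epsilon_\cY<\epsilon_\cZ<1$. Sending $n$ bits uncoded gives the yields $(1-\epsilon_\cY,1-\epsilon_\cZ)$ without any undetected error. This point lies outside $\sK$, which here is the time-sharing triangle
\begin{equation}
\frac{\rho_\cY-\rho_\cZ}{1-\epsilon_\cY}+\frac{\rho_\cZ}{1-\epsilon_\cZ}\le1,\qquad \rho_\cY\ge\rho_\cZ\ge0. \label{eq:triangle}
\end{equation}

One may hope to imitate Strategy 2 on a general channel by announcing whichever bits happen to have large log-likelihood ratios. The question is whether some code makes this profitable.

\section{Main Results and Interpretation}\label{sec:main}
\subsection{Preliminary Definitions}
The \emph{support pattern} of an output $z\in\cZ$ is the set of inputs that it does not rule out,
\[
A(z):=\{x\in\cX:W_\cZ(z|x)>0\}.
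\]
We write $A=A(Z)$ and $A_i=A(Z_i)$. A channel is \emph{block-positive} if any two of its rows have equal or disjoint supports. Channels without zeros and deterministic channels are block-positive. The erasure channel and the Z-channel are not. If $W_\cZ$ is block-positive, then $A$ is a function of $X$: it is the set of inputs whose row has the same support as that of $X$.

Let $\sK'$ be the region defined like $\sK$ with the roles of the terminals exchanged. Finally, for a source $B$ on a finite alphabet $\cB$ and $d\in[0,1]$, the erasure rate-distortion function is
\[
R_B(d):=\min\big\{I(B\wedge\hat B):\ \Pr(\hat B\in\{B,\er\})=1,\ \Pr(\hat B=\er)\le d\big\}.
\]

\subsection{Main Results}
\begin{theorem}\label{thm:main}
(a) If $W_\cZ$ is block-positive, then for every $W_\cY$,
\[
\sF\cap\{\rho_\cY\ge\rho_\cZ\}=\sK .
\]
In particular, $\sF=\sK\cup\sK'$ if both marginals are block-positive.

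(b) If $W_\cZ$ is not block-positive, then there is a channel $W_\cY$ for which $\sF\cap\{\rho_\cY\ge\rho_\cZ\}$ is strictly larger than $\sK$.
\end{theorem}

The converse in part (a) is a special case of the following bound, which needs no assumption on supports.

\begin{theorem}\label{thm:outer}
For every $W$, the region $\sF$ is contained in the closure of the set of pairs satisfying
\begin{equation}
\begin{aligned}
\rho_\cZ&\le I(X\wedge A)+I(U\wedge Z|A),\\
\rho_\cY&\le I(X\wedge A)+I(U\wedge Z|A)+I(X\wedge Y|U,A),\\
\rho_\cY&\le I(X\wedge Y)
\end{aligned}\label{eq:outer}
\end{equation}
for some $(X,Y,Z)\sim P_X\times W$ and some finite-valued $U$ such that $U-(X,A)-(Y,Z)$ is a Markov chain.
\end{theorem}

Both converses rest on a zero--one law for a single channel. Let $M$ be any finite-valued random variable, let $X^n$ be a function of $M$, and let $Z^n$ be the output of $W_\cZ$. Let $\cE_1,\dots,\cE_N$ be events determined by $M$, which we call \emph{statements}. Let $\cT\subseteq[N]$ be the random set of indices of the true statements.

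\begin{theorem}\label{thm:01}
Let $w$ be the smallest positive entry of $W_\cZ$ and let $c:=2+\ln(2/w)$. Suppose that $0<\theta\le w/2$ and $\Lambda\ge1$ satisfy
\[
\eta:=2\sqrt{\frac{c}{\theta\Lambda}}\le\frac12 .
\]
Then there is a set $\cS\subseteq\cT$, which is a function of $(M,A^n)$, such that
\begin{equation}
H(\cS|Z^n)\le N\hb(\eta)+n\big(\hb(\theta)+\theta\log|\cZ|\big), \label{eq:entropy}
\end{equation}
and such that every set $\cD\subseteq[N]$ that is a function of $Z^n$ satisfies
\begin{equation}
\E|\cD\setminus\cS|\le N\eta+e^{\Lambda}\,\E|\cD\setminus\cT|. \label{eq:cover}
\end{equation}
\end{theorem}

We give two further applications. For the first, replace the message by $k$ independent copies of $B$, and let the decoders take values in $(\cB\cup\{\er\})^k$. Fix $\nu\in(0,\infty)$. Call $(d_\cY,d_\cZ)\in[0,1]^2$ \emph{attainable} if there are codes with $k/n\to\nu$ for which the expected fractions of wrong symbols vanish and the expected fractions of erased symbols are asymptotically at most $d_\cY$ and $d_\cZ$.

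\begin{theorem}\label{thm:sep}
Let $W_\cZ$ be block-positive and let $d_\cY\le d_\cZ$. Then $(d_\cY,d_\cZ)$ is attainable if and only if $\big(\nu R_B(d_\cY),\nu R_B(d_\cZ)\big)\in\sK$. Every such pair is attained by successive refinement followed by an ABC code.
\end{theorem}

For the second, consider $K$ receivers that observe a real input in independent, identically distributed additive Gaussian noise, with variances $0<\sigma_1^2\le\dots\le\sigma_K^2$. The encoder must satisfy $\E\|X^n\|^2\le nP$. Achievable yields are defined as in Sec.~\ref{sec:model}.

\begin{theorem}\label{thm:gauss}
A vector $(\rho_1,\dots,\rho_K)\in\R_+^K$ is in the closure of the set of achievable yields if and only if there are $0\le P_1\le\dots\le P_{K+1}=P$ such that
\begin{equation}
\rho_m\le\sum_{l=m}^K\frac12\log\frac{P_{l+1}+\sigma_l^2}{P_l+\sigma_l^2}\qquad\text{for all }m\in[K]. \label{eq:gauss}
\end{equation}
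\end{theorem}

\subsection{Interpretation and Comments}
First, $W_\cY$ and $W_\cZ$ may be viewed as the good and bad states of a single link. If the bad state is block-positive, Theorem~\ref{thm:main}(a) says that falling back on a cloud center, as in \cite{tan}, costs nothing in yield. Theorem~\ref{thm:gauss} says the same of the layered scheme of \cite{shamai} with finitely many fading levels, even when every recovered bit is counted regardless of its position.

Second, $\sF$ is discontinuous in $W$. In Strategy 2, let each unerased bit be flipped with a small probability $p>0$. The channels now have no zeros, so Theorem~\ref{thm:main}(a) applies. As $p\to0$, the region $\sF\cap\{\rho_\cY\ge\rho_\cZ\}$ tends to the triangle \eqref{eq:triangle}, yet at $p=0$ it contains $(1-\epsilon_\cY,1-\epsilon_\cZ)$. Thus no outer bound that holds for all channels and is continuous in $W$ can imply Theorem~\ref{thm:main}(a). By comparison, the conditions of \cite{rfz,kc,kop} see a memoryless channel through mutual information regions that vary continuously with it. Theorem~\ref{thm:outer} registers the discontinuity through $A$, and it is tight for the erasure pair as well, since there $A$ determines $Z$.

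Third, think of $\cD$ in Theorem~\ref{thm:01} as the statements that a decoder announces. If few of them are false, then almost all of them lie in $\cS$. For a block-positive channel, $\cS$ is a function of the message alone, and by \eqref{eq:entropy} the output nearly determines it. So $\cS$ acts as a cloud center, whether or not the code was designed to have one. The motivation is Kolmogorov's zero--one law. Without zeros, changing finitely many outputs changes posterior odds by a finite factor, so certainty about a statement should behave like a tail event.

Fourth, Theorem~\ref{thm:main} gives a sphere-packing type restriction on exponents at a single terminal. Suppose that codes of bounded rate achieve the yield $\rho_1$ on $W_\cY$. Suppose also that the probability of announcing a wrong bit, or fewer than $n\rho_2$ bits, is at most $2^{-nE}$, where $\rho_2\le\rho_1$. Let $V:\cX\to\cY$ be block-positive with $\max_xD(V(\cdot|x)\|W_\cY(\cdot|x))<E$. By the usual change of measure, the same event has vanishing probability under $V$. Hence $(\rho_1,\rho_2)$ lies in the region $\sK$ of the pair $(W_\cY,V)$.

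Finally, our proof bounds a variance by a sum of influences and integrates that sum along a family of improving channels. This pattern is familiar from threshold theorems for linear codes, such as those of Tillich and Z\'emor \cite{tz} and Reeves and Pfister \cite{rp}. The use of a small, randomly chosen amount of side information appears in Montanari \cite{montanari}. We apply these ideas to a truncated logarithm of the posterior, and need neither linearity nor symmetry. We do not determine $\sF$ for general channels that are not block-positive.

\section{Proofs of Main Results}\label{sec:proofs}
Theorem~\ref{thm:01} is proved in the first two subsections. The remaining three derive the other theorems.

\subsection{Concentration of the Confidence in One Statement}\label{sec:conc}
We first realize $W_\cZ$ as a degraded version of a slightly better channel. For each pattern $a$ that occurs, let $\cZ_a:=\{z:A(z)=a\}$. For $x\in a$ and $z\in\cZ_a$, put
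\begin{equation}
W^+(z|x,a):=\frac1{1-\theta}\left(\frac{W_\cZ(z|x)}{W_\cZ(\cZ_a|x)}-\frac{\theta}{|\cZ_a|}\right)\ \ge\ w-\theta\ \ge\ \frac w2 . \label{eq:Wplus}
\end{equation}
Then $W^+(\cdot|x,a)$ is a distribution on $\cZ_a$. Generate $(M,A^n)$ with its true law, and note that $X_i\in A_i$. Given $(M,A^n)$, generate independently for all $i\in[n]$
\[
Z_i^+\sim W^+(\cdot|X_i,A_i),\qquad Z_i^\circ\sim\mathrm{Unif}(\cZ_{A_i}),\qquad \tau_i\sim\mathrm{Unif}[0,1].
\]
Set $Z_i:=Z_i^+$ if $\tau_i\le1-\theta$, and $Z_i:=Z_i^\circ$ otherwise. Then $(M,A^n,Z^n)$ has its true law.

We reveal $Z_i^+$ at time $\tau_i$. Let $J_t:=\{i:\tau_i\le t\}$, and let $\cG_t$ be the $\sigma$-field generated by $A^n$, all $\tau_i$, all $Z_i^\circ$, and $(Z_i^+)_{i\in J_t}$. For $t\ge1-\theta$, the output $Z^n$ is $\cG_t$-measurable.

Fix a statement $\cE$. For a deterministic set $J\subseteq[n]$, define
\[
\pi_J:=\Pr\big(\cE^c\,\big|\,A^n,(Z_i^+)_{i\in J}\big).
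\]
Given $A^n$, the variables $\tau_i$ and $Z_i^\circ$ are independent of $(M,Z_1^+,\dots,Z_n^+)$. Therefore
\begin{equation}
\pi_{J_t}=\Pr(\cE^c|\cG_t). \label{eq:post}
\end{equation}
Let $\ell(p):=\min\{\ln(1/p),\Lambda\}$ for $p\in[0,1]$. Define the \emph{confidence} in $\cE$ at time $t$ and its conditional mean by
\[
L_t:=\ell(\pi_{J_t}),\qquad \mu_t:=\E[L_t|M,A^n].
\]
Although $L_t$ ranges over $[0,\Lambda]$, at most times it is within $O(\sqrt\Lambda)$ of $\mu_t$ in mean square.

\begin{lemma}\label{lem:conc}
$\displaystyle\int_0^1\E(L_t-\mu_t)^2\,dt\le c(\Lambda+1)$.
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: Reduction to increments.} Put $\Delta_i(t):=\ell(\pi_{J_t\cup\{i\}})-\ell(\pi_{J_t\setminus\{i\}})$. We use the Efron--Stein inequality \cite[Thm.~3.1]{blm}: if $F$ is a bounded function of independent variables and $F_i$ is a bounded function of all but the $i$-th, then $\mathrm{Var}(F)\le\sum_i\E(F-F_i)^2$.

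Given $(M,A^n)$, the confidence $L_t$ is a function of the independent pairs $(\tau_i,Z_i^+)$. The variable $\ell(\pi_{J_t\setminus\{i\}})$ does not depend on the $i$-th pair, and it differs from $L_t$ by $0$ or by $\Delta_i(t)$. Hence $\E(L_t-\mu_t)^2\le\sum_i\E\Delta_i(t)^2$. The random function $\Delta_i(\cdot)$ is independent of $\tau_i$, which is uniform on $[0,1]$. Consequently,
\begin{equation}
\int_0^1\E(L_t-\mu_t)^2\,dt\le\E\sum_{i=1}^n\Delta_i(\tau_i)^2=\E\sum_{m=1}^n\big(\ell(p_m)-\ell(p_{m-1})\big)^2, \label{eq:qv}
\end{equation}
where $p_m$ denotes $\pi_J$ with $J$ the set of the first $m$ indices to be revealed.

Conditionally on $\tau^n$, the sequence $p_0,\dots,p_n$ is a martingale. Moreover,
\begin{equation}
p_m\ge(w/2)\,p_{m-1}. \label{eq:step}
\end{equation}
To see this when $p_{m-1}>0$, let $Z_i^+=z$ be the new observation. By Bayes' rule, $p_m/p_{m-1}$ is the probability of $z$ given the past and $\cE^c$, divided by its probability given the past. The numerator is an average of $W^+(z|x,A_i)$ over $x\in A_i$, so it is at least $w/2$ by \eqref{eq:Wplus}. The denominator is at most $1$.

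\emph{Step 2: A convex potential.} Let $\delta:=e^{-\Lambda}$ and
\[
\psi(p):=\begin{cases}\Lambda+1-p/\delta,&0\le p\le\delta,\\ \ln(1/p),&\delta\le p\le1.\end{cases}
\]
Then $0\le\psi\le\Lambda+1$, the derivative $\psi'$ is Lipschitz, and $\psi''(p)=p^{-2}\mathbf 1\{p>\delta\}$ for $p\ne\delta$. We claim that for $p,q\in[0,1]$ with $q\ge wp/2$,
\begin{equation}
\big(\ell(q)-\ell(p)\big)^2\le c\,\big[\psi(q)-\psi(p)-\psi'(p)(q-p)\big]. \label{eq:breg}
\end{equation}
Put $\bar p:=\max\{p,\delta\}$, $\bar q:=\max\{q,\delta\}$ and $v:=\ell(q)-\ell(p)=\ln(\bar p/\bar q)$. Then $v\le\ln(2/w)$. The bracket in \eqref{eq:breg} equals
\[
\int_{\bar p}^{\bar q}\frac{q-r}{r^2}\,dr\ \ge\ \int_{\bar p}^{\bar q}\frac{\bar q-r}{r^2}\,dr=e^{-v}-1+v .
\]
The two integrals coincide unless $q<\delta$. In that case $\bar q\le\bar p$, and the first exceeds the second by $(\bar q-q)(1/\bar q-1/\bar p)\ge0$.

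For $v\le0$ we have $e^{-v}-1+v\ge v^2/2$. For $v\ge0$, the elementary inequality $e^{-v}\ge(2-v)/(2+v)$ gives $e^{-v}-1+v\ge v^2/(2+v)$. In both cases the bracket is at least $v^2/c$, which proves \eqref{eq:breg}.

\emph{Step 3: Telescoping.} By \eqref{eq:step}, we may apply \eqref{eq:breg} to each term on the right of \eqref{eq:qv}. The terms $\psi'(p_{m-1})(p_m-p_{m-1})$ have mean zero by the martingale property. What remains is $c\,\E[\psi(p_n)-\psi(p_0)]\le c(\Lambda+1)$.
\end{IEEEproof}

\subsection{Proof of the Zero--One Law (Theorem~\ref{thm:01})}\label{sec:round}
Let $L_t^j$ and $\mu_t^j$ be the above quantities for the statement $\cE_j$. For $t\in[1-\theta,1]$ and $\gamma\in(0,\Lambda)$, define
\[
\hat\cS:=\{j\in[N]:L_t^j\ge\gamma\},\qquad \cS:=\{j\in\cT:\mu_t^j\ge\gamma\}.
\]
The set $\cS$ is a function of $(M,A^n)$. If $j$ lies in the symmetric difference $\cS\triangle\hat\cS$, then either (i) $\gamma$ lies between $L_t^j$ and $\mu_t^j$, or (ii) $L_t^j\ge\gamma$ and $\cE_j$ is false.

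Draw $t$ and $\gamma$ independently and uniformly from their ranges. By Lemma~\ref{lem:conc} and the Cauchy--Schwarz inequality, Case (i) has probability at most
\[
\frac1{\theta\Lambda}\int_{1-\theta}^1\E|L_t^j-\mu_t^j|\,dt\le\frac1\Lambda\sqrt{\frac{c(\Lambda+1)}{\theta}} .
\]
By \eqref{eq:post}, Case (ii) has probability at most $\E e^{-\gamma}\le1/\Lambda$. Since $\Lambda\ge1$ and $c/\theta\ge4$, these two bounds sum to at most $\eta$. We may therefore fix $t$ and $\gamma$ such that
\begin{equation}
\E|\cS\triangle\hat\cS|\le N\eta. \label{eq:close}
\end{equation}

To prove \eqref{eq:cover}, note that $\cD$ is $\cG_t$-measurable, and that $j\notin\hat\cS$ implies $\Pr(\cE_j^c|\cG_t)>e^{-\Lambda}$. Thus
\[
\Pr(j\in\cD\setminus\cT)=\E\big[\mathbf 1\{j\in\cD\}\Pr(\cE_j^c|\cG_t)\big]\ge e^{-\Lambda}\Pr(j\in\cD\setminus\hat\cS).
\]
Summing over $j$ and using \eqref{eq:close} gives \eqref{eq:cover}.

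To prove \eqref{eq:entropy}, let $\xi_i:=Z_i^+$ for $i\in J_t$, and let $\xi_i$ be a new symbol $*$ otherwise. Then $\hat\cS$ is a function of $(A^n,\xi^n)$, and $A^n$ is a function of $Z^n$. Hence
\[
H(\cS|Z^n)\le H(\cS|\hat\cS)+\sum_{i=1}^nH(\xi_i|Z_i).
\]
By \eqref{eq:close} and concavity, $H(\cS|\hat\cS)\le\sum_j\hb\big(\Pr(j\in\cS\triangle\hat\cS)\big)\le N\hb(\eta)$. Since $\Pr(\xi_i\ne Z_i)\le\theta\le1/2$, Fano's inequality gives $H(\xi_i|Z_i)\le\hb(\theta)+\theta\log|\cZ|$. This proves Theorem~\ref{thm:01}.

We use the theorem in the following form. Suppose that $N=O(n)$ and $\E|\cD\setminus\cT|\le nu$, where $u=u_n>0$ tends to zero. Take $\Lambda=\frac12\ln(1/u)$ and $\theta=\Lambda^{-1/3}$, which are admissible for small $u$. The right-hand sides of \eqref{eq:entropy} and \eqref{eq:cover} are then $O(n\Lambda^{-1/3}\log\Lambda)$, so
\begin{equation}
\cS\subseteq\cT,\qquad \E|\cS|\ge\E|\cD|-o(n),\qquad H(\cS|Z^n)=o(n). \label{eq:asym}
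\end{equation}

\subsection{Proof of the Outer Bound (Theorem~\ref{thm:outer})}\label{sec:outer}
The next lemma adapts the usual converse for the ABC \cite[Ch.~8]{egk}, with $\cS$ in place of the common message and with conditioning on $A^n$.

\begin{lemma}\label{lem:single}
Let $X^n$ be a function of $M$, and let $\cS$ be a function of $(M,A^n)$. There exist $(U,X,Y,Z)$ as in Theorem~\ref{thm:outer} such that, with $\alpha:=I(X\wedge A)+I(U\wedge Z|A)$,
\begin{align*}
I(M\wedge\cS)&\le n\alpha+H(\cS|Z^n),\\
I(M\wedge Y^n)&\le n\alpha+nI(X\wedge Y|U,A)+H(\cS|Z^n),\\
I(M\wedge Y^n)&\le nI(X\wedge Y).
\end{align*}
\end{lemma}

\begin{IEEEproof}
Put $G:=(\cS,A^n)$ and $U_i:=(G,Y^{i-1},Z_{i+1}^n)$. The channel is memoryless, and $G$ depends on $(Y_i,Z_i)$ only through $A_i$. Hence
\begin{equation}
(M,U_i)-(X_i,A_i)-(Y_i,Z_i) \label{eq:markov}
\end{equation}
is a Markov chain. Let $Q$ be uniform on $[n]$ and independent of everything else. Then $U:=(U_Q,Q)$ and $(X,Y,Z):=(X_Q,Y_Q,Z_Q)$ have a law of the required form.

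The bounds $I(M\wedge Y^n)\le nI(X\wedge Y)$ and $I(M\wedge A^n)\le nI(X\wedge A)$ are standard for memoryless channels. Since $\cS$ is a function of $(M,A^n)$ and $A^n$ is a function of $Z^n$,
\begin{equation}
I(M\wedge G)=I(M\wedge A^n)+H(\cS|A^n)\le nI(X\wedge A)+I(\cS\wedge Z^n|A^n)+H(\cS|Z^n). \label{eq:s1}
\end{equation}
The Csisz\'ar sum identity \cite[Sec.~2.3]{egk} states that
\[
\Sigma:=\sum_{i=1}^nI(Y^{i-1}\wedge Z_i|G,Z_{i+1}^n)=\sum_{i=1}^nI(Z_{i+1}^n\wedge Y_i|G,Y^{i-1}).
\]
By the chain rule and the first expression for $\Sigma$,
\begin{equation}
I(\cS\wedge Z^n|A^n)\le\sum_iI(G,Z_{i+1}^n\wedge Z_i|A_i)=\sum_iI(U_i\wedge Z_i|A_i)-\Sigma\le nI(U\wedge Z|A)-\Sigma. \label{eq:s2}
\end{equation}
By the second expression and \eqref{eq:markov}, noting that $U_i$ contains $A_i$,
\begin{equation}
I(M\wedge Y^n|G)\le\sum_iI(M,Z_{i+1}^n\wedge Y_i|G,Y^{i-1})=\Sigma+\sum_iI(X_i\wedge Y_i|U_i)=\Sigma+nI(X\wedge Y|U,A). \label{eq:s3}
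\end{equation}
The first claim follows from \eqref{eq:s1}, \eqref{eq:s2} and $\Sigma\ge0$. The second follows from \eqref{eq:s1}--\eqref{eq:s3} and $I(M\wedge Y^n)\le I(M\wedge G)+I(M\wedge Y^n|G)$.
\end{IEEEproof}

Now take a sequence of codes that achieves $(\rho_\cY,\rho_\cZ)$. Let $M=B^k$, and use the $N=2k$ statements $\{B_j=b\}$ with $j\in[k]$ and $b\in\{0,1\}$. Let $\cD$ be the set of statements announced by $\varphi_\cZ$. Then $\E|\cD|\ge nr_\cZ$ and $\E|\cD\setminus\cT|=nu_\cZ$, so there is a set $\cS$ satisfying \eqref{eq:asym}. All statements in $\cS$ are true, so $\cS$ determines $|\cS|$ distinct bits. Hence $H(B^k|\cS)\le k-\E|\cS|$, and
\begin{equation}
I(M\wedge\cS)\ge\E|\cS|\ge n\rho_\cZ-o(n). \label{eq:lowZ}
\end{equation}

At terminal $\cY$, an unerased $\hat B_j$ determines $B_j$ once we know whether it is wrong. Thus
\[
H(B_j|\hat B_j)\le\Pr(\hat B_j=\er)+\hb\big(\Pr(\hat B_j\notin\{B_j,\er\})\big).
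\]
Summing over $j$, and using concavity and $k=O(n)$, we obtain
\begin{equation}
I(M\wedge Y^n)\ge nr_\cY-k\,\hb(nu_\cY/k)\ge n\rho_\cY-o(n). \label{eq:lowY}
\end{equation}
Substituting \eqref{eq:lowZ} and \eqref{eq:lowY} into Lemma~\ref{lem:single} gives \eqref{eq:outer} up to $o(1)$. This proves Theorem~\ref{thm:outer}.

\subsection{Proofs of the Dichotomy and of Separation (Theorems~\ref{thm:main} and~\ref{thm:sep})}
\emph{Theorem~\ref{thm:main}(a).} If $W_\cZ$ is block-positive, then $A$ is a function of $X$ as well as a function of $Z$. With $U':=(U,A)$, the chain $U'-X-(Y,Z)$ is Markov, and
\begin{equation}
I(X\wedge A)+I(U\wedge Z|A)=H(A)+I(U\wedge Z|A)=I(U'\wedge Z). \label{eq:reduce}
\end{equation}
So \eqref{eq:outer} becomes \eqref{eq:K} with $U'$ in place of $U$. The set of pairs that satisfy \eqref{eq:K} for some auxiliary variable is closed. Theorem~\ref{thm:outer} and \eqref{eq:inner} now give the first claim. The second follows by exchanging the terminals.

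\emph{Theorem~\ref{thm:main}(b).} Choose inputs $x_0,x_1$ whose rows in $W_\cZ$ have supports that intersect but differ. After relabeling, there is an output $z_0$ that is possible under both, and an output $z_1$ that is possible under $x_0$ but not under $x_1$. Let $W_\cY$ map $x_0$ to $0$, $x_1$ to $1$, and every other input to a fair bit. Send $n$ bits uncoded, using $x_b$ for the bit $b$. Terminal $\cZ$ announces $0$ where it sees $z_1$ and erases elsewhere. There are no undetected errors, and the yields are
\[
\rho_\cY=1,\qquad \rho_\cZ=\tfrac12W_\cZ(z_1|x_0)>0 .
\]

On the other hand, suppose that $(1,\rho_\cZ)$ satisfies \eqref{eq:K}. The third inequality forces $X$ to be uniform on $\{x_0,x_1\}$. The second then reads
\[
1\le I(U\wedge Z)+H(X|U)=1-I(U\wedge X|Z).
\]
So $U$ and $X$ are independent given $Z=z_0$, an event on which both inputs have positive probability. Together with the chain $U-X-Z$, this gives $P_{U|X=x_0}=P_{U|X=x_1}$. Hence $\rho_\cZ\le I(U\wedge Z)=0$, and the uncoded pair is not in $\sK$.

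\emph{Theorem~\ref{thm:sep}.} For the converse, take $M=B^k$ and the $k|\cB|$ statements $\{B_j=b\}$, and let $\cD$ be those announced at terminal $\cZ$. By \eqref{eq:asym}, the set $\cS$ specifies a reconstruction with no wrong symbols and an expected erased fraction of at most $d_\cZ+o(1)$.

Any reconstruction $\hat B^k$ satisfies $I(B^k\wedge\hat B^k)\ge kI(B_Q\wedge\hat B_Q)$, where $Q$ is now uniform on $[k]$. We apply this to the reconstruction specified by $\cS$ and to that of terminal $\cY$. Every limit point of the law of $(B_Q,\hat B_Q)$ is feasible in the definition of $R_B(d_\cZ)$ in the first case, and of $R_B(d_\cY)$ in the second. Therefore
\[
I(M\wedge\cS)\ge n\nu R_B(d_\cZ)-o(n),\qquad I(M\wedge Y^n)\ge n\nu R_B(d_\cY)-o(n).
\]
Also $R_B(d_\cY)\ge R_B(d_\cZ)$. Lemma~\ref{lem:single} and \eqref{eq:reduce} complete the converse.

For the direct part, describe a test channel by $q(b):=\Pr(B=b,\hat B=\er)\le P_B(b)$. Further erasures cannot increase mutual information, so we may take $\sum_bq(b)=d$. Then
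\[
I(B\wedge\hat B)=H(B)+\sum_bq(b)\log\frac{q(b)}d .
\]
This is minimized by $q(b)=\min\{P_B(b),\lambda\}$, where the level $\lambda$ is nondecreasing in $d$. An optimal reconstruction for $d_\cZ$ is therefore obtained from one for $d_\cY$ by further random erasures. This is the Markov condition of Equitz and Cover \cite{ec}, under which the source can be described in two layers of rates $R_B(d_\cZ)$ and $R_B(d_\cY)-R_B(d_\cZ)$. Describe a fraction $1-\varepsilon$ of the source symbols in this way, erase the rest, and send the two layers as $M_2$ and $M_1$ with an ABC code. Letting $\varepsilon\to0$ sufficiently slowly attains $(d_\cY,d_\cZ)$.

\subsection{Proof for the Gaussian Channel (Theorem~\ref{thm:gauss})}
The direct part is superposition coding \cite{cover} with power $P_{l+1}-P_l$ in layer $l$, where receiver $m$ decodes layers $m,\dots,K$.

For the converse, we first establish \eqref{eq:asym} for one receiver, of noise variance $1/s$, with $\cS$ a function of $M=B^k$ alone. Let $\xi_t:=tX^n+\beta_t$, where $\beta$ is an independent standard Brownian motion in $\R^n$, and let $(\cG_t)$ be the filtration of $\xi$. We realize the receiver's output as $\xi_s/s$.

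By Bayes' rule, $\pi_t:=\Pr(\cE^c|\cG_t)=g_t(\xi_t)$, where
\[
g_t(y)=\frac{\E\big[\mathbf 1_{\cE^c}\,e^{\langle X^n,y\rangle-t\|X^n\|^2/2}\big]}{\E\big[e^{\langle X^n,y\rangle-t\|X^n\|^2/2}\big]} .
\]
There are finitely many codewords, so $g_t$ is smooth with bounded gradient. The bounded martingale $\pi_t$ has quadratic variation $\int_0^t\|\nabla g_r(\xi_r)\|^2dr$. Moreover, $\psi''(g_t)\|\nabla g_t\|^2=\|\nabla(\ell\circ g_t)\|^2$ almost everywhere. It\^o's formula holds for functions with a Lipschitz derivative \cite[Ch.~VI]{ry}. Applied to $\psi(\pi_t)$, it gives
\[
\int_0^{s+1}\E\|\nabla(\ell\circ g_t)(\xi_t)\|^2\,dt=2\,\E[\psi(\pi_{s+1})-\psi(\pi_0)]\le2(\Lambda+1).
\]

Given $M$, the vector $\xi_t$ is Gaussian with covariance $t$ times the identity. The Gaussian Poincar\'e inequality \cite[Thm.~3.20]{blm} therefore gives $\mathrm{Var}(F(\xi_t)|M)\le t\,\E[\|\nabla F(\xi_t)\|^2|M]$ for Lipschitz $F$. With $L_t:=\ell(\pi_t)$ and $\mu_t:=\E[L_t|M]$, we obtain
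\[
\int_0^{s+1}\E(L_t-\mu_t)^2\,dt\le c(\Lambda+1),\qquad c:=2(s+1).
\]
This replaces Lemma~\ref{lem:conc}. We now repeat Sec.~\ref{sec:round} with $\theta\le1/2$ and $t\in[s,s+\theta]$, and obtain \eqref{eq:close} and \eqref{eq:cover} without change. The increment $\xi_t-\xi_s$ is independent of $\xi_s$ given $M$, so
\[
H(\cS|\xi_s)\le H(\cS|\xi_t)+I(M\wedge\xi_t-\xi_s)\le N\hb(\eta)+\frac n2\log(1+\theta P).
\]
This replaces \eqref{eq:entropy}, and \eqref{eq:asym} follows.

Apply this to each receiver $m$, whose output we denote by $Y_m^n$. As in \eqref{eq:lowZ}, we obtain functions $\cS_m$ of $M$ with
\[
H(\cS_m)\ge n\rho_m-o(n),\qquad H(\cS_m|Y_m^n)=o(n).
\]
Let $V_m:=(\cS_m,\dots,\cS_K)$, and let $V_{K+1}$ be constant. Only the marginal channels matter, so we may assume that the channel is physically degraded. Then $H(V_m|Y_m^n)=o(n)$, and hence
\begin{equation}
n\rho_m\le H(V_m)+o(n)=\sum_{l=m}^KH(V_l|V_{l+1})+o(n)\le\sum_{l=m}^KI(V_l\wedge Y_l^n|V_{l+1})+o(n). \label{eq:chain}
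\end{equation}

The rest is Bergmans' argument \cite{bergmans}. Write $h$ for differential entropy. For $l\in[K]$, define $P_l\ge0$ by $h(Y_l^n|V_l)=\frac n2\log\big(2\pi e(P_l+\sigma_l^2)\big)$, and put $P_{K+1}:=P$. The conditional entropy power inequality for $l<K$, and the power constraint for $l=K$, give
\[
h(Y_l^n|V_l)\le h(Y_l^n|V_{l+1})\le\frac n2\log\big(2\pi e(P_{l+1}+\sigma_l^2)\big).
\]
Thus $P_l\le P_{l+1}$, and the $l$-th mutual information in \eqref{eq:chain} is at most $n$ times the $l$-th term of \eqref{eq:gauss}. Passing to a subsequence along which $P_1,\dots,P_K$ converge completes the proof.

\end{document}
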